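# The Depth Lost by a Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible mixed 0-1 program with $n\ge2$ binary variables and a compact convex relaxation $R$. Fix a point $p$ in the convex hull of the feasible solutions. Following Cornuéjols and Lemaréchal, measure a cut at $x\in R$ by the fraction of the segment $[x,p]$ that it removes. We compare the deepest disjunctive cut with the deepest valid inequality, each maximized over all $x\in R$.

For split cuts, the worst-case ratio is $\Theta(n\log n)$. It is $(e/2+o(1))\,n\ln n$ when the binary components of $p$ equal $1/2$, and $\Theta(n)$ when there is no continuous variable. For disjunctions with $k$ terms, $2\le k\le 2^n$, it is $\Theta\big(\frac{n}{\ln k}\ln\frac{en}{\ln k}\big)$. When $R$ is a polytope, $O(n)$ linear programs produce either a deep split cut or a much better feasible solution. The ratio is unbounded for lift-and-project cuts alone, and for split cuts on general integer variables.

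**Key-words:** Integer programming, disjunctive cut, split cut, depth, reverse gauge, entropy

## 1 Introduction

Cuts for a mixed 0-1 program are commonly obtained in three steps:

(i) the feasible set $S$ is relaxed to a convex set $R$;

(ii) a disjunction provides an intermediate convex set $P$, with $S\subset P\subset R$;

(iii) a point $x\in R$ is separated from $P$ by a cut, as deep as possible.

Cornuéjols and Lemaréchal [9] analyse step (iii). They normalize cuts by a direction, pointing from $x$ to some $p\in P$. The best cut then supports $P$ at the *visible point*, where the segment $[x,p]$ enters $P$. We ask about the price of step (ii): *how much depth is lost when $S$ is replaced by $P$?*

At a prescribed point everything may be lost, since $x$ can satisfy all split cuts and still lie outside $\operatorname{conv}S$. We therefore let $x$ range over $R$, and fix $p\in\operatorname{conv}S$. Call $\Delta$ the largest depth of a valid inequality, $\delta_{\rm split}$ that of a split cut, and $\delta_k$ that of a cut from a $k$-term disjunction.

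These numbers also measure bounds. In suitable relative terms, $\Delta$ is the largest integrality gap over all objectives, and $\delta_{\rm split}$ is the largest improvement brought by the split closure. So we are asking whether a relaxation that split cuts hardly improve must be a good one. For compact $R$ and $n\ge2$ binary variables, the answers are as follows.

– We always have $\Delta\le 70\,n\ln n\;\delta_{\rm split}$, whatever the data and the number of continuous variables. The best factor lies between $(e/2-o(1))\,n\ln n$ and $(e+o(1))\,n\ln n$. The lower value is the correct one when $p$ is centered.

– The logarithm comes from the continuous variables, and one of them suffices. For pure 0-1 programs the best factor lies between $n-1$ and $4n+1$. In this case it is also $\Theta(n)$ for the Euclidean depth.

– With $k$ terms, $2\le k\le2^n$, the best factor has order $\frac{n}{\ln k}\ln\frac{en}{\ln k}$.

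The qualitative statement, that $\delta_{\rm split}=0$ implies $\Delta=0$, follows from Balas' sequential convexification [1]. That theorem shows that one of $n$ successive rounds of cuts does a fair share of the work. It says nothing quantitative about the first round, and indeed the cuts it uses admit no bound of our kind (§7).

Comparing relaxations by dilation goes back to Goemans [13]. In this spirit, Basu et al. [3] show that the split closure can be far from the mixed integer hull. Bodur et al. [5] bound from *above* the progress of one round on packing and covering problems. Poirrier and Yu [14] give upper bounds for split cuts under a different notion of depth. We need a *lower* bound on the progress of one round in terms of the gap, and we have found none in the literature.

Several ingredients are borrowed. Bhardwaj and Narayanan [4] use the strict convexity of a potential across a split to bound the split rank of pure integer programs. Entropy is a standard measure of progress under conditioning [2], and its growth under noise is the subject of [16]. Our disjunctions are pooled tests in the sense of group testing [11]. The alternative "round or cut" comes from approximation algorithms [6].

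Section 2 defines the depths and §3 gives the procedure behind the upper bounds. Splits are treated in §4, unions of $k$ polyhedra in §5, and pure programs in §6. The conclusion shows that our assumptions are needed. An Appendix collects the facts on entropy that we use.

## 2 Depth along a direction

Let $n\ge2$, $N:=\{1,\dots,n\}$ and $\Omega:=\{0,1\}^n$. Throughout, $R\subset[0,1]^n\times\mathbb R^m$ is compact and convex, $S:=R\cap(\Omega\times\mathbb R^m)$ is nonempty, and $p\in\operatorname{conv}S$. A point is *integral* if its first $n$ components lie in $\{0,1\}$, and *fractional* otherwise. Functions on $[0,1]^n$ are applied to points of $R$ by ignoring the last $m$ components. We write $\sigma$ for support functions, and
$$z(J):=\sum_{j\in J}z_j,\qquad x^\lambda:=(1-\lambda)x+\lambda p,\qquad w(c):=\sigma_R(c)-c^\top p .$$

A *$k$-term disjunction* $D$ is a family of at most $k$ polyhedra $D_i\subset\mathbb R^n$ covering $\Omega$. It defines the compact convex set
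$$P_D:=\operatorname{conv}\bigcup_i\big(R\cap(D_i\times\mathbb R^m)\big)\supset S .$$
A *split* has the two terms $\pi^\top z\le\pi_0$ and $\pi^\top z\ge\pi_0+1$, with $(\pi,\pi_0)\in\mathbb Z^{n+1}$. A *$D$-decomposition* of $z\in[0,1]^n$ is a random vector $Y$ with mean $z$ and finitely many values, all in $[0,1]^n\cap\bigcup_iD_i$.

**Definition 2.1** *For a compact convex set $P$ with $p\in P\subset R$, the* depth *of $x\in R$ is*
$$\delta_P(x):=\min\{\lambda\in[0,1]:x^\lambda\in P\}.$$
*We denote by $\Delta$ its supremum over $x\in R$ when $P=\operatorname{conv}S$. We denote by $\delta_{\rm split}$ (resp. $\delta_k$) the supremum of $\delta_{P_D}(x)$ over $x\in R$ and over all splits (resp. all $k$-term disjunctions) $D$.*

For $x\notin P$ we have $\delta_P(x)=-1/\gamma_{P-x}(p-x)$, where $\gamma$ is the reverse gauge [9, Thm. 3.2]. This is the supremum of the fractions of $[x,p]$ removed by inequalities valid for $P$. Clearly $\delta_{\rm split}\le\delta_2$ and $\delta_k\le\Delta\le1$.

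**Lemma 2.2** *For $P$ as above and $\lambda\in[0,1]$, the following are equivalent:*

*(i) $\delta_P(x)\le\lambda$ for all $x\in R$;*

*(ii) $(1-\lambda)R+\lambda p\subset P$;*

*(iii) $\sigma_R(c)-\sigma_P(c)\le\lambda w(c)$ for all $c$.*

**Proof.** The set of $\lambda\in[0,1]$ with $x^\lambda\in P$ is an interval containing 1, so (i) and (ii) are equivalent. Statement (iii) is (ii) written with support functions. □

Property (ii) passes to intersections, so $\delta_{\rm split}$ is also the largest depth with respect to the split closure.

We call $\kappa_{\rm split}(n)$ and $\kappa(n,k)$ the suprema of $\Delta/\delta_{\rm split}$ and $\Delta/\delta_k$ over all $m,R,p$ with $\Delta>0$. We say that $p$ is *centered* if $p_j=1/2$ for all $j\in N$. Our lower bounds for mixed programs use the following sets.

**Lemma 2.3** *Let $f:[0,1]^n\to[0,1]$ be concave, continuous, zero on $\Omega$ and not identically zero. Set*
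$$R:=\{(z,y)\in[0,1]^n\times\mathbb R:0\le y\le f(z)\},\qquad p:=(\tfrac12\mathbf 1,0).$$

*(i) We have $\Delta=1$.*

*(ii) Let $\lambda\in(0,1)$ and let $D$ be a disjunction. Suppose that, for each $x\in[0,1]^n$, the point $z=(1-\lambda)x+\frac\lambda2\mathbf1$ has a $D$-decomposition $Y$ with*
$$\mathbb E f(Y)\ge\min\{1-\lambda,\,f(x)\}.\tag{1}$$
*Then $\delta_{P_D}\le\lambda$ on $R$.*

*(iii) For each $\varepsilon\in(0,1)$ there is a rational polytope $R'\supset R$ with $\Delta\ge1-\varepsilon$, on which every $D$ as in (ii) has depth at most $\lambda+\varepsilon$.*

**Proof.** (i) We have $S=\Omega\times\{0\}$, so any point with $y>0$ has depth 1.

(ii) The set $P_D$ contains $(z,y)$ whenever $0\le y\le\mathbb Ef(Y)$, and (1) gives $\mathbb Ef(Y)\ge(1-\lambda)f(x)$.

(iii) Set $f_0:=f(\frac12\mathbf1)>0$. By compactness, some minimum $f'$ of finitely many rational affine functions satisfies $f\le f'\le f+\varepsilon f_0$ on the cube. Define $R'$ from $f'$. The objective $y$ shows that $\Delta\ge1-\varepsilon$ for $R'$. Concavity gives $(1-\varepsilon)R'+\varepsilon p\subset R$. Since $P_D$ grows with $R$, the last claim follows from Lemma 2.2. □

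The lower bounds obtained in this way therefore hold for polytopes too, possibly with very many facets.

## 3 Cutting or diving

If a disjunction gives no deep cut at $x$, then $x^\lambda$ is a convex combination of points satisfying it. We move to one of these points, which is less fractional and almost as good as $x$.

**Theorem 3.1** *Let $\Psi:[0,1]^n\to[0,B]$, $\lambda\in(0,1)$ and $\tau>0$. Suppose that each fractional $x\in R$ has a disjunction $D(x)$ such that*
$$\mathbb E\Psi(Y)\le\Psi(x)-\tau\tag{2}$$
*for every $D(x)$-decomposition $Y$ of the first $n$ components of $x^\lambda$.*

*(i) Let $w(c)>0$. Starting from a maximizer of $c$ over $R$, at most $1+2B/\tau$ tests "$x^\lambda\in P_{D(x)}$?" lead to a point $x\in R$ with*
$$c^\top x\ge\sigma_R(c)-\frac{2B}{\tau}\lambda\,w(c)$$
*which either lies in $S$ or satisfies $\delta_{P_{D(x)}}(x)>\lambda$.*

*(ii) If $\delta_{P_{D(x)}}(x)\le\lambda$ for all fractional $x\in R$, then $\Delta\le2B\lambda/\tau$.*

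**Proof.** Set $g(x):=c^\top(x-p)/w(c)$, so that $g\le1$ on $R$, and set
$$\Phi:=g-\frac{2\lambda}{\tau}\Psi.$$
We stop if the current point $x$ is integral, or if $x^\lambda\notin P_{D(x)}$.

Otherwise $x^\lambda=\mathbb EX$, where $X$ takes finitely many values, all in $R$ and satisfying $D(x)$. We have $\mathbb Eg(X)=(1-\lambda)g(x)\ge g(x)-\lambda$. With (2), this gives $\mathbb E\Phi(X)\ge\Phi(x)+\lambda$. We move to the value of $X$ with the largest $\Phi$.

Initially $\Phi\ge1-2B\lambda/\tau$, and $\Phi\le1$ always. So there are at most $2B/\tau$ moves, and the final point satisfies $g\ge\Phi\ge1-2B\lambda/\tau$. This proves (i).

In case (ii) the final point lies in $S$ for every $c$ with $w(c)>0$, and Lemma 2.2 applies. □

When $R$ is a polytope, each test is one linear program over Balas' formulation of $P_D$ (see [1], or [9, Lemma 6.4] for two terms). It returns either the decomposition or a cut.

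We will verify (2) in two parts. The *drift* is $\Psi(x^\lambda)-\Psi(x)$. The *gain* of $D$ at $z$ is the infimum of $\Psi(z)-\mathbb E\Psi(Y)$ over the $D$-decompositions $Y$ of $z$. We use the notation
$$\eta(u):=u\ln(1/u),\qquad h(u):=\eta(u)+\eta(1-u),$$
and we let $\chi(z)$ be 1 if $z$ is fractional and 0 otherwise. If $x$ is fractional, so is $x^\lambda$; hence $\chi$ has no drift.

## 4 The case of a split

### 4.1 Finding a deep cut

Given a parameter $K\ge2$, take
$$\varphi(u):=h(u)+Ku(1-u),\qquad \Psi(z):=\chi(z)+\sum_{j\in N}\varphi(z_j).$$
Thus $B=1+n(\ln2+K/4)$ is an upper bound on $\Psi$.

**Lemma 4.1** *At every fractional $z$, some split has gain at least $\frac1e-\frac{e}{4K^2}$.*

**Proof.** Complementing variables, assume $z_j\le1/2$ for all $j$. We use a split "$y(J)\le0$ or $y(J)\ge1$". No summand of $\Psi$ increases in expectation, by Jensen's inequality and because $\chi(z)=1$. There are three cases.

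– Some $z_j\ge1/K$. Take $J=\{j\}$. The gain is at least $\varphi(z_j)\ge1/2$.

– All $z_j<1/K$, and $z(N)\ge1/e$. Some partial sum $z(J)$ is then within $1/(2K)$ of $1/e$. By (A3) and (A2) in the Appendix, the gain is at least $\eta(z(J))\ge\frac1e-\frac e{4K^2}$.

– $z(N)<1/e$. Take $J=N$. By Markov's inequality, $Y=0$ with probability at least $1-1/e$. The summand $\chi$ gains this much. □

**Theorem 4.2** *Set $\rho:=\max_{j\in N}\max\{p_j,1-p_j\}$.*

*(i) Let $0<\lambda\le1/(70\,n\ln n)$ and $w(c)>0$. At most $34n+1$ tests lead to a point $x\in R$ with $c^\top x\ge\sigma_R(c)-34n\lambda\,w(c)$, which either lies in $S$ or has depth larger than $\lambda$ for some split.*

*(ii) We always have $\Delta\le70\,n\ln n\;\delta_{\rm split}$.*

*(iii) For each $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$,*
$$\delta_{\rm split}\le\frac{1-\varepsilon}{e\rho\,n\ln n}\quad\Longrightarrow\quad\Delta\le C_\varepsilon\, n\,\delta_{\rm split}.$$

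**Proof.** For $\lambda\le1/2$, each binary component moves by at most $\rho\lambda$ between $x$ and $x^\lambda$. By (A1) and (A2), the drift is at most
$$n\varphi(\rho\lambda)\le n\rho\lambda\Big(\ln\frac1{\rho\lambda}+1+K\Big),\tag{3}$$
and the right-hand side increases with $\rho\lambda$. Let $D(x)$ be the split that Lemma 4.1 provides at $x^\lambda$.

(i) Take $K=3$. The gain exceeds $0.292$. By (3), the drift is at most
$$\frac{\ln(70n\ln n)+4}{70\ln n}.$$
This decreases with $n$ and is below $0.177$ at $n=2$. So (2) holds with $\tau=0.115$. Since $B\le1.95\,n$, we have $2B/\tau\le34n$, and Theorem 3.1 applies.

(ii) If $\delta_{\rm split}\ge1/(70n\ln n)$, use $\Delta\le1$. Otherwise let $\lambda$ decrease to $\delta_{\rm split}$ in Theorem 3.1(ii). We obtain $\Delta\le34n\,\delta_{\rm split}$, and $34\le70\ln2$.

(iii) Fix $K\ge 2$ with $\frac e{4K^2}\le\frac\varepsilon{3e}$. For $\lambda\le(1-\varepsilon)/(e\rho n\ln n)$, the bound (3) is at most $(1-\varepsilon)/e+o(1)$. So (2) holds with $\tau=\varepsilon/(2e)$ for large $n$. Apply Theorem 3.1(ii) with $\lambda=\delta_{\rm split}$, or with $\lambda\downarrow0$ if $\delta_{\rm split}=0$. □

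### 4.2 A relaxation with no deep split cut

We now show that the gain $1/e$ cannot be improved. Set
$$\psi(u):=\eta\big(\min\{u,\,1-u,\,1/e\}\big),\qquad G(z):=\sum_{j\in N}\psi(z_j).$$
The function $\psi$ is concave and symmetric about $1/2$.

It also satisfies $\psi\ge\eta$ on $[0,1]$. Indeed $\eta\le1/e$ everywhere, and $\eta(1-v)\le v\le\eta(v)$ for $v\le1/e$.

By (A1), $|\psi(u)-\psi(v)|\le\eta(\min\{|u-v|,1/e\})$. This bound is concave and nondecreasing in $|u-v|$. Hence, for $n\ge6$,
$$\|y-z\|_1\le2\quad\Longrightarrow\quad|G(y)-G(z)|\le n\,\eta(2/n)\le2\ln n.\tag{4}$$

**Lemma 4.3** *Let $n\ge6$. For every split $D$, each $z\in[0,1]^n$ has a $D$-decomposition $Y$ with*
$$\mathbb EG(Y)\ge G(z)-\frac1e\qquad\text{and}\qquad|G(Y)-G(z)|\le2\ln n .$$

**Proof.** A component in $(1/e,1-1/e)$ can be replaced by a random endpoint of this interval, with the same mean, and $G$ does not change. After conditioning on the outcome and complementing variables, we may assume that all $z_j\le1/e$. Then $G(z)=\sum_j\eta(z_j)$.

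If $z$ satisfies the split, take $Y=z$. Otherwise $\pi_0<a-b<\pi_0+1$, where
$$a:=\sum_{\pi_j>0}\pi_jz_j,\qquad b:=\sum_{\pi_j<0}|\pi_j|z_j .$$
Replacing $(\pi,\pi_0)$ by $(-\pi,-\pi_0-1)$ if necessary, assume $a>b$. Then $\pi_0\ge0$.

We form $Y$ by multiplying the components with $\pi_j>0$ by a random factor $s\ge0$, and those with $\pi_j<0$ by a random factor $s'\ge0$. Both factors have mean 1. With $U:=sa$ and $V:=s'b$, we have
$$\pi^\top Y=U-V,\qquad\|Y-z\|_1\le|U-a|+|V-b|.$$
For any $u\ge0$ we have $\eta(u)-\mathbb E\eta(su)=u\,\mathbb E[s\ln s]$, and $\mathbb E[s\ln s]\ge0$. Now use $\psi\ge\eta$, and $|\pi_j|\ge1$ for $\pi_j\ne0$. Provided $Y\in[0,1]^n$, we obtain
$$G(z)-\mathbb EG(Y)\le\eta(a)-\mathbb E\eta(U)+\eta(b)-\mathbb E\eta(V).\tag{5}$$

*Case $a>1$.* Take $V=b$, and let $U\in\{r,r+1\}$ have mean $a$, where $r:=b+\pi_0\ge0$. Then $s\le2$, so $Y$ lies in the cube. Writing $a=r+u$ with $u\in(0,1)$, the right-hand side of (5) is
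$$\eta(r+u)-(1-u)\eta(r)-u\,\eta(r+1).$$
Its derivative in $r$ is $(1-u)\ln r+u\ln(r+1)-\ln(r+u)\le0$. It is therefore at most its value at $r=0$, which is $\eta(u)\le1/e$.

*Case $a\le1$.* Here $\pi_0=0$ and $u:=a-b\in(0,1)$. Take $(U,V)=(1,0)$ with probability $u$, and $U=V=b/(1-u)$ otherwise. (If $b=0$, take $s'=1$.) The means are $a$ and $b$. Since $U,V\le1$, the vector $Y$ lies in the cube. The right-hand side of (5) is
$$\eta(b+u)-\eta(b)-2b\ln(1-u).$$
This is convex in $b\in[0,1-u]$. Its values at the endpoints are $\eta(u)$ and $\eta(1-u)$, both at most $1/e$.

In both cases $Y$ satisfies the split and $\|Y-z\|_1\le2$, so (4) applies. □

**Theorem 4.4** *Fix $\varepsilon\in(0,1)$. For large $n$ there is an instance with one continuous variable and a centered $p$ such that*
$$\Delta=1\qquad\text{and}\qquad\delta_{\rm split}\le\lambda:=\frac{2(1+\varepsilon)}{e\,n\ln n}.$$

**Proof.** Apply Lemma 2.3 to $f:=1-e^{-\theta G}$, with $\theta:=(\ln n)^{-3}$. Given $x$ and a split, set $z=(1-\lambda)x+\frac\lambda2\mathbf1$ and take $Y$ from Lemma 4.3. Since $e^v\le1+v+v^2$ for $|v|\le1$,
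$$\mathbb E\,e^{-\theta G(Y)}\le\exp\Big(-\theta\Big[G(z)-\frac1e-\frac4{\ln n}\Big]\Big).\tag{6}$$
If $G(z)\ge2\ln^4n$, this is at most $2/n^2\le\lambda$, and (1) holds.

Suppose $G(z)<2\ln^4n$, and set $\beta:=(\ln n)^5/n$. A component with $\min\{z_j,1-z_j\}>\beta$ contributes at least $\eta(\beta)\ge\beta$ to $G(z)$. So there are at most $2n/\ln n$ such components. They satisfy $\psi(z_j)\ge\psi(x_j)$, because they moved towards $1/2$.

Every other component satisfies
$$\psi(z_j)-\psi(x_j)\ge\eta'(\beta)\,\lambda\big(\tfrac12-\beta\big)=(1-o(1))\frac{\lambda\ln n}2 .$$
Summing, $G(z)-G(x)\ge(1-o(1))(1+\varepsilon)/e$, uniformly in $x$. For large $n$, (6) is thus at most $e^{-\theta G(x)}$, and (1) holds again. □

**Corollary 4.5** *As $n\to\infty$,*
$$\Big(\frac e2-o(1)\Big)n\ln n\le\kappa_{\rm split}(n)\le(e+o(1))\,n\ln n .$$
*Restricted to centered $p$, the supremum of $\Delta/\delta_{\rm split}$ is $(e/2+o(1))\,n\ln n$.*

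**Proof.** Theorem 4.2(iii) and $\Delta\le1$ give $\Delta\le(e\rho+o(1))\,n\ln n\;\delta_{\rm split}$. We have $\rho\le1$ always, and $\rho=1/2$ for centered $p$. Theorem 4.4 gives the lower bound. □

**Remark 4.6** For centered $p$ there is a sharp threshold at $\delta_{\rm split}=2/(e\,n\ln n)$. A fixed factor below it, $\Delta=O(1/\ln n)$. A fixed factor above it, $\Delta$ can equal 1. □

## 5 Unions of $k$ polyhedra

### 5.1 Upper bound

Fix an integer $t$ with $1\le t\le n$. Set $L:=\ln(en/t)\ge1$ and $r:=t/L$. We now take
$$M(z):=\sum_{j\in N}\min\{z_j,1-z_j\},\qquad\Psi(z):=\sum_{j\in N}h(z_j)+t\ln\Big(1+\frac{M(z)}r\Big)+t\chi(z).$$

**Lemma 5.1** *At every fractional $z$, some disjunction with at most $e^{14t}$ terms has gain at least $t/110$.*

**Proof.** Again assume $z_j\le1/2$ for all $j$, and note that no summand of $\Psi$ increases in expectation. Write $M:=M(z)=z(N)>0$.

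*Case $M\ge t$.* Greedily form $t$ disjoint sets $J$ with $1/4\le z(J)\le3/4$. Impose "$y(J)\le0$ or $y(J)\ge1$" for each of them. This makes $2^t$ terms. By (A3) the gain is at least $t\min\{\eta(1/4),\eta(3/4)\}\ge t/5$.

For $M<t$, we partition $N$ into $q$ groups and set $s:=\lfloor4M\rfloor$. The disjunction has the following terms:

– for each family of at most $s$ groups, the term with $y(J)\ge1$ on these groups and $y(J)\le0$ on the others;

– the term $y(N)\ge s+1$.

These terms cover $\Omega$. For any $\zeta\in(0,1]$, their number is at most
$$1+\zeta^{-s}(1+\zeta)^q\le1+\zeta^{-4M}e^{\zeta q}.\tag{7}$$
By Markov's inequality, the event $\mathcal E:=\{Y(N)<s+1\}$ has probability at least $3/4$. On $\mathcal E$, each group satisfies $Y(J)=0$ or $Y(J)\ge1$.

*Case $M\le r$, $M<t$.* Take singletons as groups, and $\zeta=t/n$. Then (7) is at most $1+e^{5t}$. On $\mathcal E$ the vector $Y$ is integral, so the gain is at least $3t/4$.

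*Case $r<M<t$.* Take $\zeta:=e^{-t/M}/(2e)$. Each $j$ with $z_j\ge\zeta$ forms a group by itself. Pack the other indices into *light* groups with $z(J)<2\zeta$, all but at most one having $z(J)\ge\zeta$. Then $\zeta q\le M+\zeta\le2t$, and $\zeta^{-4M}\le e^{11t}$. So (7) is at most $1+e^{13t}$.

Suppose first that $M(Y)\le M/2$ with probability at least $1/4$. The ratio $Z:=(r+M(Y))/(r+M)$ has mean at most 1, and $Z\le3/4$ on this event. The logarithmic summand of $\Psi$ then gains
$$-t\,\mathbb E\ln Z\ge t\,\mathbb E[Z-1-\ln Z]\ge\frac t4\Big(\ln\frac43-\frac14\Big)\ge\frac t{110}.$$

Otherwise, with probability at least $1/2$, both $\mathcal E$ and $M(Y)>M/2$ hold. On $\mathcal E$, the components outside the light groups are integral. So on this event the light groups have total $Y$-mass larger than $M/2$.

By (A3), a light group with $z(J)>0$ gains at least
$$\mathbb E\Big[Y(J)\ln\frac{Y(J)}{z(J)}-Y(J)+z(J)\Big].$$
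The bracket is always nonnegative. On $\mathcal E$ it is at least $Y(J)\big(\ln\frac1{2\zeta}-1\big)=Y(J)\,t/M$. Summing over the light groups gives a gain of at least $t/4$. □

**Theorem 5.2** *If $k\ge e^{14t}$, then $\Delta\le10^4\,\dfrac nt\ln\dfrac{en}t\;\delta_k$.*

**Proof.** Set $\varepsilon:=10^{-4}$ and let $0<\lambda\le\varepsilon r/n$. Note that $n/r=Le^{L-1}\le e^{2L-2}$. By (A1) and (A2), the drift is at most
$$n\lambda\ln\frac e\lambda+\frac{tn\lambda}r\le\varepsilon t\Big(3+\ln\frac1\varepsilon\Big)\le\frac t{220}.$$
So (2) holds with $\tau=t/220$. Moreover $\Psi\le n\ln2+2tL\le3n$.

If $\delta_k<\varepsilon r/n$, Theorem 3.1(ii) gives $\Delta\le1320\,(n/t)\,\delta_k$. Otherwise $\Delta\le1\le10^4(n/r)\,\delta_k$. □

### 5.2 Lower bound

Here the terms are arbitrary, so we work with probability distributions on $\Omega$. Conditioning on one of $k$ events can concentrate a distribution only by a bounded amount, while moving towards $p$ spreads it out.

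**Theorem 5.3** *Let $k\ge2$ and $\ell:=\ln(n/\ln k)\ge20$. There is an instance with one continuous variable and a centered $p$ such that*
$$\Delta=1\qquad\text{and}\qquad\delta_k\le\frac{20\ln k}{n\,\ell}.$$

**Proof.** Set
$$\theta:=1/\ell,\qquad\alpha:=1+\theta,\qquad T:=20\,\theta\ln k/n,\qquad\lambda:=1-e^{-T}.$$
Then $e^{-2\ell}\le T/2\le\lambda\le T$. Define
$$f(z):=1-\min\{\|\mu\|_\alpha:\ \mu\text{ is a probability vector on }\Omega\text{ with mean }z\}.$$
This is a closed concave function on the cube, hence continuous [15, Thm. 10.2]. It vanishes on $\Omega$ and is positive at the center. It remains to check (1).

Given $x$, let $\mu_0$ attain the minimum defining $f(x)$. Let $\mu_s$ be the distribution obtained by flipping each coordinate at rate $1/2$ during time $s$. Writing $u^j$ for $u$ with coordinate $j$ flipped,
$$\frac{d}{ds}\mu_s(u)=\frac12\sum_j\big(\mu_s(u^j)-\mu_s(u)\big).$$
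The mean of $\mu_T$ is $z=(1-\lambda)x+\frac\lambda2\mathbf1$.

Given $D$, partition $\Omega$ into at most $k$ sets $A_i\subset D_i$. Let $Y$ be the conditional mean of $\mu_T$ on $A_i$, taken with probability $\mu_T(A_i)$. This is a $D$-decomposition of $z$. By Hölder's inequality,
$$1-\mathbb Ef(Y)\le\sum_i\|\mu_T\mathbf 1_{A_i}\|_\alpha\le\big(k^\theta F(T)\big)^{1/\alpha},\qquad\text{where } F(s):=\sum_u\mu_s(u)^\alpha .$$
Since $\alpha\le2$, inequality (1) will follow from
$$k^\theta F(T)\le\max\{\lambda^2,\,F(0)\}.\tag{8}$$

For $s>0$ the vector $\mu=\mu_s$ is positive. Summing over the edges of the cube,
$$F'(s)=-\frac\alpha2\sum_{\{u,v\}}\big(\mu(u)-\mu(v)\big)\big(\mu(u)^\theta-\mu(v)^\theta\big)\le0 .\tag{9}$$
So (8) holds if $F(T)\le k^{-\theta}\lambda^2$. We may therefore assume $F>k^{-\theta}\lambda^2$ on $[0,T]$.

Consider the distribution $\xi:=\mu^\alpha/F$ and its entropy $\operatorname{Ent}\xi$. Gibbs' inequality gives
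$$\operatorname{Ent}\xi=\ln F-\alpha\sum_u\xi(u)\ln\mu(u)\ge\ln F+\alpha\operatorname{Ent}\xi .$$
Hence
$$\operatorname{Ent}\xi\le\ell\ln(1/F)\le\ln k+4\ell^2\le(1+6\ell^2)\,e^{-\ell}\,n .$$

Call $j$ *steep* at $u$ if $\mu(u^j)\le e^{-\ell/4}\mu(u)$. If $j$ is not steep at $u$, then $\xi(u^j)/\xi(u)\ge e^{-\ell/2}$. By (A4), the $\xi$-average number of non-steep indices is therefore at most
$$2e^{\ell/2}\operatorname{Ent}\xi\le2(1+6\ell^2)e^{-\ell/2}n\le n/2 .$$
An edge is steep from at most one of its ends. If it is steep from $u$, its term in (9) is at least
$$\mu(u)^\alpha(1-e^{-\ell/4})(1-e^{-1/4})\ge\mu(u)^\alpha/5.$$
Altogether $F'\le-nF/20$ on $(0,T]$. Thus $F(T)\le k^{-\theta}F(0)$, which proves (8). □

**Corollary 5.4** *For $n\ge2$ and $2\le k\le2^n$, with absolute implied constants,*
$$\kappa(n,k)=\Theta\Big(\frac n{\ln k}\ln\frac{en}{\ln k}\Big).$$

**Proof.** For the upper bound, use Theorem 5.2 with $t=\lfloor(\ln k)/14\rfloor$ when $k\ge e^{14}$, and Theorem 4.2(ii) otherwise. For the lower bound, use Theorem 5.3 when $\ell\ge20$. When $\ell<20$ the expression is bounded, and $\kappa(n,k)\ge1$. □

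## 6 Pure 0-1 programs

In this section $m=0$. The objective can now be rounded to an integer vector, a device familiar from bounds on the Chvátal rank [7, 12].

**Lemma 6.1** *Let $c\in\mathbb Z^n$. Suppose that $\sigma_R(c+a)-\sigma_{P_D}(c+a)<1/2$ for all $a\in\{0,\pm1\}^n$ and all splits $D$. Then $\sigma_R(c)-\sigma_S(c)<1/2$.*

**Proof.** The split $(c+a,\lfloor\sigma_R(c+a)\rfloor)$ shows that each $\sigma_R(c+a)$ has fractional part below $1/2$. Set $b:=\lfloor\sigma_R(c)\rfloor$. We construct $v\in\Omega$, one component at a time, so that each function
$$f_i(x):=c^\top x-\sum_{j\le i}|x_j-v_j|$$
has maximum at least $b$ over $R$. On the cube, $f_i$ has the form $(c+a)^\top x$ plus an integer.

The property holds for $i=0$. Given a maximizer of $f_{i-1}$, let $v_i$ be an integer nearest to its $i$th component. Then $\max_Rf_i\ge b-1/2$. The fractional part of this maximum is below $1/2$, so it is at least $b$.

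Finally, apply the assumption to $f_n$ and to the split "$\|x-v\|_1\le0$ or $\|x-v\|_1\ge1$". Some point of $R$ in one of the two terms has $f_n>b-1/2$. In the second term, $f_n\le\sigma_R(c)-1<b-1/2$. So the point is $v$. Therefore $v\in S$ and $c^\top v\ge b$. □

Denote by $\Delta^{\rm E}$ and $\delta^{\rm E}_{\rm split}$ the quantities obtained by replacing $\delta_P(x)$ with the Euclidean distance from $x$ to $P$. This distance is the depth of the deepest cut in the sense of [9, Def. 7.1].

**Theorem 6.2** *Let $m=0$.*

*(i) We have $\Delta\le(4n+1)\,\delta_{\rm split}$ and $\Delta^{\rm E}\le(4n+1)\,\delta^{\rm E}_{\rm split}$.*

*(ii) There is a polytope, with a centered $p$, for which $\Delta\ge(n-1)\,\delta_{\rm split}>0$ and $\Delta^{\rm E}\ge(n-2)\,\delta^{\rm E}_{\rm split}$.*

**Proof.** (i) Write $\delta:=\delta_{\rm split}$. We may assume $\delta<1/(4n+1)$. Let $w(c)=1$, and take $s>0$ with $\delta(s+3n/2)<1/2$. Round $sc$ to a nearest integer vector $\hat c$.

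For $a\in\{0,\pm1\}^n$ we have $w(\hat c+a)\le s+3n/2$. By Lemma 2.2, Lemma 6.1 applies to $\hat c$. The linear function $sc-\hat c$ varies by at most $n/2$ on the cube, so
$$s\big(\sigma_R(c)-\sigma_S(c)\big)\le\frac{n+1}2 .$$
Letting $s$ increase to its bound gives
$$\Delta\le\frac{(n+1)\delta}{1-3n\delta}\le(4n+1)\delta.$$

For the Euclidean depth, replace $w$ by $\|\cdot\|_2$ and $3n/2$ by $3\sqrt n/2$. Since $\Delta^{\rm E}\le\sqrt n$, we may assume $\delta^{\rm E}_{\rm split}<\sqrt n/(4n+1)$, and the computation is the same.

(ii) We adapt the cropped cube of [7, 10]. Take $p=\frac12\mathbf1$. For $i=1,2$, set
$$C_i:=\{x\in[0,1]^n:\|x-p\|_1\le(n-i)/2\}.$$
This is the convex hull of the points of $\{0,\frac12,1\}^n$ having at least $i$ components equal to $\frac12$. Let $R:=\operatorname{conv}(C_1\cup\{0,\mathbf1\})$. Then $S=\{0,\mathbf1\}$ and $\Delta=1$.

Every split hull contains $C_2$. Indeed, let $x$ be a generator of $C_2$ with $\pi^\top x\notin\mathbb Z$. Some $j$ has $x_j=\frac12$ and $\pi_j$ odd. The two points $x\pm\frac12e_j$ lie in $C_1$ and satisfy the split.

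With $\lambda=1/(n-1)$ we have $(1-\lambda)C_1+\lambda p\subset C_2$. Hence $\delta_{\rm split}\le1/(n-1)$ and $\delta^{\rm E}_{\rm split}\le1/(2\sqrt{n-1})$. Finally, take a generator of $C_1$ with at most two halves and as many zeros as ones. It lies at distance at least $\sqrt{n-2}/2$ from the segment $\operatorname{conv}S$. □

## 7 Conclusion

Theorem 4.2(i) gives a use to a cut generator that fails. Take $\lambda=1/(70\,n\ln n)$, and let $R$ be a polytope. After the relaxation is solved, $O(n)$ further linear programs give one of two outcomes:

– a split cut that removes more than the fraction $\lambda$ of a segment $[x,p]$, where $x\in R$ is better than $p$;

– a feasible solution whose gap to the relaxation bound is at most $1/(2\ln n)$ times that of $p$.

If $p$ is optimal and the bound is not tight, the first outcome must occur, however small the gap.

Four examples show that the setting cannot simply be relaxed.

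(i) *The point to be cut must be free.* In Theorem 6.2(ii) with $n\ge3$, the points of $C_2$ off the diagonal have depth 1 for $\operatorname{conv}S$, and depth 0 for every split.

(ii) *Lift-and-project cuts do not suffice.* Take $R=\{x\in[0,1]^2:x_1+x_2\le2-\varepsilon\}$ with $\varepsilon\in(0,1)$, and $p=0$. Then $\Delta=(1-\varepsilon)/(2-\varepsilon)$. The hull of each single-variable disjunction contains $[0,1-\varepsilon]^2$, so the corresponding depths are at most $\varepsilon$.

(iii) *There is no bound in terms of $n$ for general integer variables.* For $T\ge3$, let
$$R:=\operatorname{conv}\{(0,0,0),\ (\pm T,\tfrac12,0),\ (0,0,1),\ (\tfrac12,\pm T,1)\}.$$
Its only integer points are $(0,0,0)$ and $(0,0,1)$. With $p$ their midpoint, $\Delta=1$.

The section of $R$ at height $\frac12$ contains $p\pm\frac{2T-1}4e_i$ for $i=1,2$. Hence, with $\lambda=4/(2T-1)$, we have $x^\lambda\pm e_i\in R$ for all $x\in R$. If $\pi_i\ne0$ for some $i\le2$, then either $x^\lambda$ or both these points satisfy the split. If $\pi_1=\pi_2=0$, all vertices of $R$ satisfy it. Thus $\delta_{\rm split}\le4/(2T-1)$.

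(iv) *With continuous variables, the normalization by $p$ cannot be replaced by the Euclidean one.* For $n=2$, take $R:=\operatorname{conv}\big((C_1\times\{0\})\cup\{(0,0,T)\}\big)$. Every split hull contains $(\frac12,\frac12,0)$ and $(0,0,T)$. So $\delta^{\rm E}_{\rm split}\le1/2$, whereas $\Delta^{\rm E}\ge T$.

We have not determined the leading constant of $\kappa_{\rm split}(n)$ for arbitrary $p$, where Corollary 4.5 leaves a factor of 2. The leading constant in the pure case is also open.

## Appendix: basic facts on entropy

**Symmetric concave functions.** Let $f$ be concave on $[0,1]$, with $f(0)=0$ and $f(u)=f(1-u)$. Then $f$ is nondecreasing on $[0,1/2]$, and
$$|f(u)-f(v)|\le f(|u-v|).\tag{A1}$$
For $u<v$, this is subadditivity applied to the pair $u<v$ and to the pair $1-v<1-u$.

**The function $\eta$.** It is concave, with $\eta(0)=0$ and maximum $\eta(1/e)=1/e$. The inequality $\ln v\le v-1$ gives, for $u\in[0,1]$,
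$$\eta(1-u)\le u,\qquad\eta(u)\ge\frac1e-e\Big(u-\frac1e\Big)^2 .\tag{A2}$$

**Pooling.** Let $Y\ge0$ have mean $z$, and let $z(J)>0$. Components with $z_j=0$ vanish almost surely and can be ignored. The log-sum inequality gives
$$\sum_{j\in J}\big(\eta(z_j)-\mathbb E\eta(Y_j)\big)=\mathbb E\sum_{j\in J}Y_j\ln\frac{Y_j}{z_j}\ge\mathbb E\Big[Y(J)\ln\frac{Y(J)}{z(J)}\Big].\tag{A3}$$
If $Y(J)$ is always either 0 or at least 1, the right-hand side is at least $\eta(z(J))$.

**Conditional entropies.** Let $\xi$ be a positive distribution on $\Omega$, and $\operatorname{Ent}\xi:=\sum_u\eta(\xi(u))$. Conditioning does not increase entropy. By the chain rule, $\operatorname{Ent}\xi$ is therefore at least the sum over $j$ of the entropies of coordinate $j$ given all the others:
$$\operatorname{Ent}\xi\ge\sum_u\xi(u)\sum_j\ln\Big(1+\frac{\xi(u^j)}{\xi(u)}\Big).\tag{A4}$$
This is a form of Han's inequality.
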